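# Empirical Likelihood Reweighting Collapses onto $O(d)$ Training Points under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled test data are often used by reweighting the training sample until its feature mean agrees with the test mean. Empirical likelihood (EL) is a standard choice of weights. It underlies doubly robust calibration and the bootstrap method ATDU, and it is regarded as safe when the features are bounded. We show that under a fixed shift its effective sample size can be governed by the dimension $d$ instead of the sample size $n$.

For every density bounded above and below on a convex body, we determine the limit of the weights, both for the full sample and for bootstrap resamples. The weights split into a smooth part and an explicit mass $m$ carried by at most $d$ points. For every such density with $d\ge2$, the test means with $m>0$ have positive measure. At these means, EL calibration is inconsistent even with a bounded density ratio and a correct linear model, and ATDU can report a risk below the Bayes risk.

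For every log-concave distribution in high dimension, with polynomial sample size and most directions of shift, fewer than $4d$ points carry asymptotically the whole shift. The effective sample size is then $O(d\log^2 n)$, although other matching weights achieve $n^{1-o(1)}$. In the bounded setting, averaging the weights over small resamples restores double robustness.

## 1 Introduction

When training and test distributions differ, unlabeled test data indicate which training points should count more. Calibration uses this information without estimating a density: it looks for weights that are close to uniform and reproduce the test mean of the features [Deville and Särndal, 1992, Hainmueller, 2012]. Empirical likelihood [Owen, 2001] selects the weights with the largest product.

Tian et al. [n.d.] build their method, Against Test Data Uncertainty (ATDU), on this choice. They reweight many bootstrap resamples by EL and minimize a quantile of the resulting losses. EL is meant to avoid the extreme weights of importance sampling, and the quantile is meant to cover the remaining uncertainty. Their analysis assumes bounded features, bounds each weight above by one, and keeps the training set fixed. It leaves open whether the weights spread out as the training set grows.

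The same question lies behind the double robustness of EL calibration [Qin and Zhang, 2007, Han and Wang, 2013, Chan and Yam, 2014]. Matching the mean removes the bias of a linear outcome, but the label noise averages out only if every weight vanishes. EL is known to be irregular for unbounded features [Schennach, 2007], and bounded features have been treated as the safe case.

We answer the question, and the answer is negative from dimension two on. For bounded features, the reweighted sample has the form

$$
\sum_{i=1}^n w_i\delta_{X_i}\;\approx\;\frac1n\sum_{i\notin D}\frac{\delta_{X_i}}{s_*(X_i)}+\sum_{i\in D}w_i\delta_{X_i},\qquad |D|\le d,\quad \sum_{i\in D}w_i\to m. \tag{1}
$$

The affine function $s_*$ and the mass $m$ depend only on the training distribution and the test mean. For example, take uniform features on the ten-dimensional ball and shift the mean by one coordinate standard deviation. Then at most ten points hold about 21% of the weight, however large $n$ becomes.

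The contributions are as follows.

1. We prove (1) for every density bounded above and below on a convex body, and for bootstrap resamples of any growing size (Theorem 4.3). The phase $m>0$ is present for every such density when $d\ge2$, and never when $d=1$ (Proposition 4.4).

2. We show that EL calibration is consistent for a noisy linear outcome if and only if $m=0$. When $m>0$, ATDU fails on a problem with no concept shift. Averaging over small resamples repairs the calibration estimator (Section 4.2).

3. We prove that in high dimension a collapse occurs at polynomial sample sizes, for all log-concave features and arbitrarily small fixed shifts in most directions (Theorem 4.9 and Proposition 4.10).

## 2 Related Work

### 2.1 Empirical Likelihood under Misspecification

A fixed shift makes the moment constraint false under the training distribution. Schennach [2007] studied this situation for unbounded moment functions and argued that the adjustment falls on a few extreme observations. She and Lee [2016] point to boundedness as the route to regular behavior.

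The closest work is Ghosh and Chaudhuri [2019]. For one unbounded constraint, they prove that a single weight is exceptionally large, although it still tends to zero. They note that an extension to several constraints would not be straightforward. Our theorems treat any number of constraints, and they show that the exceptional weights need not vanish when the features are bounded.

At the population level, it is known that logarithmic entropy problems can have solutions with a singular part [Borwein and Lewis, 1993]. Grendár and Špitalský [2017] study the multinomial analogue. Proposition 4.2 is an instance of this duality and is not new. It does not say how many observations share the singular mass, and that number is what decides consistency.

### 2.2 Calibration and Double Robustness

Chan and Yam [2014, Theorem 4] prove consistency under a correct outcome model for a family of calibration weights that includes EL, assuming an integrable envelope. Corollary 4.5 shows that for EL such a condition cannot be replaced by bounded features and a bounded density ratio. Our repair uses the known stabilizing effect of subsample averaging [Bühlmann and Yu, 2002, Soloff et al., 2024].

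### 2.3 Comparison of Results and Techniques

Table 1 compares what is known about the weights. Our proofs draw on three older ideas: counting active constraints in random convex programs [Clarkson, 1995, Calafiore and Campi, 2005], leverage scores of the logarithmic barrier [Vaidya, 1996], and the near linearity of regressions on random projections [Hall and Li, 1993].

**Table 1: EL weights under a fixed shift.**

| Work | Features | Conclusion |
|---|---|---|
| Schennach [2007] | Unbounded in all directions | Asymptotically uniform on compact sets |
| Ghosh and Chaudhuri [2019] | Unbounded, $d=1$ | One exceptional weight, tending to zero |
| Tian et al. [n.d.] | Bounded | Between order $1/n$ and $1$ |
| Theorem 4.3 | Convex body, fixed $d$ | Exact mass $m$ on at most $d$ points |
| Theorem 4.9 | Log-concave, $d\le n^{1-\kappa}$ | Fewer than $4d$ points carry the shift |

## 3 Method

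**Settings.** The training pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. with $X_i\sim P$ on $\mathbb R^d$. The test features have mean $\mu_T$, and $\tilde\mu$ is its estimate from unlabeled data. We write $|\cdot|$ for the Euclidean norm.

We consider two kinds of base weights $p=(p_i)$.

- For the *full sample*, $p_i=1/n$ and we put $N=n$.
- For a *resample* of $S$ indices drawn uniformly with replacement, $p_i$ is the fraction of draws equal to $i$, and we put $N=\min\{n,S\}$.

The EL weights vanish where $p_i=0$ and solve

$$
\max\sum_{i:p_i>0}p_i\log w_i\quad\text{subject to}\quad\sum_iw_i=1,\quad\sum_iw_iX_i=\tilde\mu. \tag{2}
$$

These are the weighting problems of Tian et al., with the copies of an observation pooled. Call (2) *feasible* if $\tilde\mu$ is interior to the convex hull of $\{X_i:p_i>0\}$. In that case, Lagrange multipliers give

$$
w_i=\frac{p_i}{\hat s(X_i)}\quad\text{for }p_i>0,\qquad \hat s(x)=1+\lambda^{\mathrm T}(x-\tilde\mu). \tag{3}
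$$

The *effective sample size* is $\mathrm{ESS}(w)=1/\sum_iw_i^2$. A weighted average of independent unit-variance noise has variance $1/\mathrm{ESS}(w)$.

ATDU draws $B$ independent resamples, with EL weights $w^{(b)}$ and losses $L_b(\theta)=\sum_iw_i^{(b)}l(Y_i,f_\theta(X_i))$. It minimizes the order statistic $L_{(\lceil\alpha B\rceil)}(\theta)$. We also study the *averaged weights* $\bar w$, defined as the mean of $w^{(b)}$ over the feasible resamples.

## 4 Theory

All proofs are in the Supplementary Material.

### 4.1 Weights with Bounded Features

**Assumption 4.1.** The dimension $d$ and the distribution $P$ are fixed. The support of $P$ is a convex body $K$, on which its density lies between two positive constants. The mean $\mu_T$ is interior to $K$. The estimate $\tilde\mu$ is independent of the training data and the resampling, and $\Pr(|\tilde\mu-\mu_T|\le n^{-\gamma})\to1$ for some $\gamma>0$.

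The last condition holds for the mean of $n^c$ test points, for any $c>0$. No smoothness of $K$ or of the density is required.

Let $\mathcal A_+$ be the set of nonzero affine functions that are nonnegative on $K$. For $X\sim P$, define
$$\Phi(s)=\mathbb E\log s(X)-s(\mu_T).$$

**Proposition 4.2.** Under Assumption 4.1, $\Phi$ has a unique maximizer $s_*$ on $\mathcal A_+$, and $s_*(\mu_T)=1$. There are $m\in[0,1)$ and $x_*\in K$ such that

$$
\mathbb E\frac1{s_*(X)}=1-m,\qquad \mathbb E\frac{X}{s_*(X)}+mx_*=\mu_T,\qquad m\,s_*(x_*)=0. \tag{4}
$$

Conversely, any function in $\mathcal A_+$ that satisfies (4), for some $m\ge0$ and $x_*\in K$, is the maximizer.

**Theorem 4.3.** Suppose Assumption 4.1 holds and $N\to\infty$, for either the full sample or a resample. With probability tending to one, (2) is feasible. There is a set $D$ of at most $d$ indices, not depending on the labels, such that in probability

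$$
\sum_{i\notin D}\Big|w_i-\frac{p_i}{s_*(X_i)}\Big|\to0,\qquad\sum_{i\in D}w_i\to m,\qquad\sum_{i\in D}w_iX_i\to mx_*.
$$

Consequently,

$$
\frac{m^2}{d}-o_{\mathbb P}(1)\le\frac1{\mathrm{ESS}(w)}\le m^2+o_{\mathbb P}(1).
$$

The effective sample size therefore diverges when $m=0$ and stays bounded when $m>0$. The next result locates the second phase.

**Proposition 4.4.** Let $P$ be as in Assumption 4.1, and regard $m$ as a function of $\mu_T$.

(i) If $d=1$, then $m\equiv0$.

(ii) If $d\ge2$, then $\{\mu_T:m>m_0\}$ has positive Lebesgue measure for every $m_0\in[0,1)$.

(iii) If $d\ge2$ and $P$ is uniform on the unit ball, then $m=(d|\mu_T|-1)_+/(d-1)$.

(iv) Every interior point of $K$ is the mean of a test distribution whose density ratio to $P$ lies between two positive constants.

**Remark 4.1.** By (iv), poor overlap is not the cause of the collapse. The cause is that tilts of the form $1/\text{affine}$ can move the mean only so far. In the ball they reach distance $1/d$, while a coordinate has standard deviation $1/\sqrt{d+2}$. The rest of the shift is supplied by at most $d$ observations.

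### 4.2 Calibration and the Bootstrap Quantile

**Corollary 4.5.** In the setting of Theorem 4.3, let $Y_i=\beta_0+\beta^{\mathrm T}X_i+\zeta_i$. Suppose the $\zeta_i$ are i.i.d., independent of everything else, with mean zero and variance in $(0,\infty)$. Then $\sum_iw_iY_i$ converges in probability to the test mean $\beta_0+\beta^{\mathrm T}\mu_T$ if and only if $m=0$.

Taking a bootstrap quantile does not protect against this failure.

**Corollary 4.6.** Suppose Assumption 4.1 holds with $m>0$. In both domains, let $Y\sim\mathrm{Bernoulli}(q)$ be independent of $X$, with $0<q\le1/2$. Use squared loss and constant predictors $f_\theta\equiv\theta\in[0,1]$. Fix $\alpha\in(0,1)$, let $n,S\to\infty$ at any relative rate, and let $B\ge1$ vary arbitrarily. Put $q'=(1-m)q$. With probability at least $1-dq/\min\{\alpha,1-\alpha\}-o(1)$,

$$
\sup_{\theta\in[0,1]}\big|L_{(\lceil\alpha B\rceil)}(\theta)-(\theta-q')^2-q'(1-q')\big|=o(1).
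$$

This holds whatever losses are assigned to infeasible resamples.

**Remark 4.2.** For small $q$, the probability above is close to one. The minimizer of the ATDU objective is then $q'+o(1)$, whereas unweighted empirical risk minimization converges to the optimal predictor $q$. The reported risk tends to $q'(1-q')$, which is below the Bayes risk $q(1-q)$.

The same resamples give a consistent estimator if they are kept small and averaged.

**Proposition 4.7.** Suppose Assumption 4.1 holds, $B,S\to\infty$ and $S/n\to0$. With probability tending to one, $\bar w$ is a probability vector that matches $\tilde\mu$ exactly. Moreover,
$$1/\mathrm{ESS}(\bar w)=O_{\mathbb P}(1/B+S/n).$$
Let $Y$ be bounded, with the same law given $X$ in both domains. Then $\sum_i\bar w_iY_i$ is consistent for the test mean of $Y$ if either $\mathbb E[Y\mid X]$ is affine or the density ratio is the reciprocal of an affine function.

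### 4.3 Weights in High Dimension

Theorem 4.3 requires the sample to come close to the boundary of $K$, which may take exponentially many points in $d$. We now show that a collapse occurs much earlier. This subsection concerns the full sample.

The main tool is deterministic. Let $s^{(i)}$ be the affine function in (3), computed without observation $i$. Call $i$ *pivotal* if $s^{(i)}(X_i)\le0$.

**Proposition 4.8.** Take any dataset for which (2) remains feasible after deleting any one point. Then $s^{(i)}(X_i)\le\hat s(X_i)$ for every $i$, and fewer than $4d$ indices are pivotal.

Now let $P$ be log-concave on $\mathbb R^d$. Both $P$ and $d$ may depend on $n$, subject to $d\le n^{1-\kappa}$ for a fixed $\kappa\in(0,1)$. The EL weights are affine invariant, so we take $P$ isotropic, that is, with mean zero and identity covariance. Condition on the test data and write $\tilde\mu=\delta u$, where $|u|=1$ and $\delta$ stays between two positive constants.

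The *depth* of a point is the infimum of $P(H)$ over closed half-spaces $H$ containing it. Put $\rho=(\log\log n)^3$. Call the direction $u$ *extendable* if some $z$ with $|z-\rho u|\le1$ has depth at least $n^{-\kappa/2}$. In words, the training data reach well beyond the test mean.

**Theorem 4.9.** If $u$ is extendable, the following hold with probability tending to one.

(i) A set $D$ of fewer than $4d$ indices satisfies $\sum_{i\in D}w_i\,u^{\mathrm T}X_i=\delta+o(1)$. For a universal constant $C$,
$$\mathrm{ESS}(w)\le C\,d\log^2n/\delta^2.$$

(ii) $\sum_i|w_i-1/n|=o(1)$.

(iii) Some probability vector $w'$ with $\sum_iw_i'X_i=\tilde\mu$ has $\mathrm{ESS}(w')\ge n^{1-o(1)}$.

**Proposition 4.10.** If $P$ is Gaussian, every direction is extendable for large $n$. If $n\le d^A$ for a fixed $A$, the fraction of extendable directions on the sphere tends to one, uniformly over isotropic log-concave $P$.

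**Remark 4.3.**

1. By (ii), the weighted and unweighted risks differ by $o(1)$, uniformly over losses in $[0,1]$. For such losses, EL asymptotically does no adaptation. By (i), it meets the constraint through a few extreme points, and by (iii) the resulting loss of sample size is avoidable.

2. The order $d$ is correct up to logarithms. For Gaussian features with $d\to\infty$, every matching weight vector lies in the kernel of a $(d-1)\times n$ Gaussian matrix. With probability tending to one, all vectors $v$ in this kernel satisfy $\|v\|_2\le C\sqrt{(\log n)/d}\,\|v\|_1$ [Garnaev and Gluskin, 1984]. Every matching probability vector thus has $\mathrm{ESS}\ge cd/\log n$. Up to logarithms, EL is the worst of them.

## 5 Conclusion

Under a fixed shift, the effective sample size of empirical likelihood can be set by the number of constraints. For bounded features, one population quantity $m$ decides whether this happens, and $m>0$ occurs for every density in our class once $d\ge2$. For high-dimensional log-concave features, collapse is the typical behavior. Bootstrap quantiles inherit the problem in the bounded setting, while averages over small resamples avoid it. Our results require continuous features, and we do not claim that the counts $d$ and $4d$ are exactly optimal.

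## References

J. M. Borwein and A. S. Lewis. Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM Journal on Optimization*, 3, 1993.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics*, 30, 2002.

G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102, 2005.

K. C. G. Chan and S. C. P. Yam. Oracle, multiple robust and multipurpose calibration in a missing response problem. *Statistical Science*, 29, 2014.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

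J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87, 1992.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

A. Garnaev and E. Gluskin. The widths of a Euclidean ball. *Doklady Akademii Nauk SSSR*, 277, 1984.

S. Ghosh and S. Chaudhuri. Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396, 2019.

M. Grendár and V. Špitalský. Multinomial and empirical likelihood under convex constraints: directions of recession, Fenchel duality, the PP algorithm. *Electronic Journal of Statistics*, 11, 2017.

O. Guédon and E. Milman. Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geometric and Functional Analysis*, 21, 2011.

J. Hainmueller. Entropy balancing for causal effects. *Political Analysis*, 20, 2012.

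P. Hall and K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Annals of Statistics*, 21, 1993.

P. Han and L. Wang. Estimation with missing data: beyond double robustness. *Biometrika*, 100, 2013.

S. Lee. Asymptotic refinements of a misspecification-robust bootstrap for GEL estimators. *Journal of Econometrics*, 192, 2016.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

A. B. Owen. *Empirical Likelihood*. Chapman and Hall/CRC, 2001.

J. Qin and B. Zhang. Empirical-likelihood-based inference in missing response problems and its application in observational studies. *Journal of the Royal Statistical Society B*, 69, 2007.

S. M. Schennach. Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics*, 35, 2007.

J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

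P. Tian, H. Sha, J. Wu, Y. He, and P. Cui. Towards better generalization on test data with distributional uncertainty. Manuscript, n.d.

P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.

# Supplementary Material

Section A states the published results that we use. Section B proves the results for bounded features, and Section C proves the high-dimensional results.

## A Standard Facts

A *slab* is a set $\{x:h(x)\in I\}$, where $h$ is affine and $I$ is an interval. Half-spaces and hyperplanes are slabs. The constants in this section are universal.

**(F1) Relative deviations** [Boucheron et al., 2005, Theorem 5.1]. Slabs have VC dimension $O(d)$. Hence, if $\nu_k$ is the empirical measure of $k\ge2$ independent draws from any $\nu$, then with probability at least $1-1/k$ every slab $H$ satisfies
$$|\nu_k(H)-\nu(H)|\le C\sqrt{\nu(H)\frac{d\log k}{k}}+C\frac{d\log k}{k}.$$

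**(F2) Log-concavity** [Lovász and Vempala, 2007, Brazitikos et al., 2014]. One-dimensional marginals of a log-concave law have log-concave densities and log-concave tail functions. A log-concave density on $\mathbb R$ with mean zero and variance one is at most $\min\{1,Ce^{-c|t|}\}$. A closed half-space containing the mean of a log-concave law has mass at least $1/e$.

**(F3) Thin shell** [Guédon and Milman, 2011]. For isotropic log-concave $X$ and $t\ge0$,
$$\Pr\big(\big||X|-\sqrt d\big|\ge t\sqrt d\big)\le Ce^{-c\sqrt d\min\{t^3,t\}}.$$
Integration gives $\mathrm{Var}(|X|^2/d)\le Cd^{-1/3}$.

**(F4) Alexandrov's theorem and the coarea formula** [Evans and Gariepy, 1992]. A convex function on $\mathbb R^d$ has a second-order expansion almost everywhere. Let $\Lambda$ be a locally Lipschitz map from an open subset of $\mathbb R^d$ to the unit sphere, and let $Z$ be Lebesgue null. Then $Z\cap\Lambda^{-1}(u)$ has length zero for almost every $u$.

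## B Proofs for Bounded Features

For affine $h$, write $\|h\|=\max_K|h|$. The constants $c,C$ may depend on $P$, $\mu_T$ and $\gamma$.

### B.1 Proof of Proposition 4.2

Since $\mu_T$ is interior, $\|s\|\le Cs(\mu_T)$ on $\mathcal A_+$. Hence $\Phi(s)\le\log\|s\|-\|s\|/C$, which tends to $-\infty$ as $\|s\|\to0$ or $\infty$. The function $\Phi$ is finite because the density is bounded, and it is upper semicontinuous by Fatou's lemma. So a maximizer $s_*$ exists.

For $0<a,b\le M$,
$$\log\frac{a+b}2-\frac{\log a+\log b}2\ge\frac{(a-b)^2}{8M^2}.$$
Apply this to $s_*(X)$ and $s(X)$, and use $\Phi(s_*)\ge\Phi((s+s_*)/2)$. All norms on affine functions are equivalent, so

$$
\Phi(s_*)-\Phi(s)\ge c_M\|s-s_*\|^2\qquad\text{for }s\in\mathcal A_+\text{ with }\|s\|,\|s_*\|\le M. \tag{5}
$$

This proves uniqueness. Maximality of $t\mapsto\Phi(ts_*)$ at $t=1$ gives $s_*(\mu_T)=1$.

For $h\in\mathcal A_+$, differentiate $\Phi(s_*+th)$ at $t=0^+$ using monotone convergence. This gives
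$$R(h):=h(\mu_T)-\mathbb E[h(X)/s_*(X)]\ge0.$$
In particular $m:=R(1)\in[0,1)$. Thus $R$ extends to a linear functional on all affine functions, and $R(s_*)=0$.

If $m=0$, then $|R(h)|\le\|h\|R(1)=0$, which is (4). If $m>0$, then $R/m$ is evaluation at some point $x_*$. This point lies in $K$ by separation, and (4) follows.

Conversely, suppose $(s,m,x)$ satisfies (4). For any $s'\in\mathcal A_+$, concavity of the logarithm gives
$$\Phi(s')-\Phi(s)\le\mathbb E\frac{(s'-s)(X)}{s(X)}-(s'-s)(\mu_T)=-ms'(x)\le0.\qquad\square$$

### B.2 Proof of Theorem 4.3

We compare EL with an auxiliary problem in which the singularity of the logarithm is replaced by hard constraints. At most $d$ of these constraints are active. The main step shows that no other constraint is nearly active. Throughout, $N$ is sufficiently large.

**Step 0: the set where $s_*$ is small subtends a small angle.** Let $\omega(t)$ be the spherical measure of the directions whose ray from $\mu_T$ meets $K\cap\{s_*\le t\}$. The function $\omega$ is nondecreasing.

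Let $t\le1/4$. On each such ray, the segment where $t\le s_*\le2t$ lies in $K$ by convexity. Since $s_*(\mu_T)=1$ and $s_*$ has bounded slope, this segment has length at least $ct$ and lies at distance at least $c$ from $\mu_T$. Polar coordinates give $P(t\le s_*\le2t)\ge ct\,\omega(t)$. By Fubini's theorem,

$$
\int_0^{1/4}\frac{\omega(t)}t\,dt\le C\,\mathbb E\frac1{s_*(X)}<\infty. \tag{6}
$$

Therefore $\frac12\omega(t)\log(1/t)\le\int_t^{\sqrt t}\omega(y)\,dy/y\to0$ as $t\to0$.

Set $\varepsilon=N^{-\min\{\gamma,1/(4d)\}}$ and $r=\varepsilon^{1/3}$. Then $\omega(r)\log N\to0$. Choose $a_N\to\infty$ with $a_N\le\log N$, and define $\tau$, so that

$$
a_N\,\omega(r)\log N\to0,\qquad\tau=\frac{a_N\log N}{N}. \tag{7}
$$

Write $p(H)=\sum_ip_i\mathbf 1\{X_i\in H\}$. Let $\mathcal E$ be the event that $|\tilde\mu-\mu_T|\le\varepsilon$, that no $d+1$ of the $X_i$ lie on a hyperplane, and that every slab $H$ satisfies

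$$
|p(H)-P(H)|\le N^{-1/3},\qquad p(H)\le C\Big(P(H)+\frac{\log N}N\Big). \tag{8}
$$

Apply (F1) to the training sample and then, conditionally, to the resample. This gives $\Pr(\mathcal E)\to1$. Taking $H$ to be a hyperplane in (8) shows that $\max_ip_i\le C\tau/a_N$ on $\mathcal E$. From now on, indices range over those with $p_i>0$.

**Step 1: the auxiliary problem.** Work on $\mathcal E$. Fix a closed ball around $\mu_T$ in the interior of $K$. Every closed half-space meeting this ball has $P$-mass at least $c$, so by (8) it contains some $X_i$. The convex hull of the $X_i$ therefore contains the ball. Hence (2) is feasible, and every affine $s$ that is nonnegative at all $X_i$ satisfies $\|s\|\le Cs(\tilde\mu)$.

Let $\varphi(t)=\log t$ for $t\ge\tau$, and $\varphi(t)=\log\tau+(t-\tau)/\tau$ for $t<\tau$. Consider the problem

$$
\max_{s\text{ affine}}F(s)=\sum_ip_i\varphi(s(X_i))-s(\tilde\mu)\quad\text{subject to }s(X_i)\ge0\text{ for all }i.
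$$

On the constraint set, $F(s)\le\log(1+\|s\|)-\|s\|/C$, and $F(1)=-1$. So a maximizer $\bar s$ exists and $\|\bar s\|\le C$. The Karush–Kuhn–Tucker conditions give numbers $v_i$ such that

$$
\sum_iv_ih(X_i)=h(\tilde\mu)\ \text{ for all affine }h,\qquad v_i\ge\frac{p_i}{\max\{\bar s(X_i),\tau\}}, \tag{9}
$$

with equality in the second relation whenever $\bar s(X_i)>0$.

We claim that $\bar s\ge-\varepsilon$ on $K$. Suppose $\bar s(x_0)=-b<0$ at some $x_0\in K$. Then $\bar s<0$ on the copy of $K$ shrunk toward $x_0$ by the factor $b/(4\|\bar s\|)$, so $P(\bar s<0)\ge cb^d$. Since $p(\bar s<0)=0$, (8) gives $b\le CN^{-1/(3d)}\le\varepsilon$.

If $h$ is affine with $\varepsilon\le h\le C$ on $K$, integrating (8) over the level sets of $h$ gives
$$\Big|\sum_ip_i\log h(X_i)-\mathbb E\log h(X)\Big|\le N^{-1/3}\log(C/\varepsilon)\le\varepsilon.$$
Since $\tau\le\varepsilon$, we have $\varphi(t)\le\log(t+2\varepsilon)$ for $t\ge0$, and $\varphi=\log$ on $[\varepsilon,\infty)$. Consequently,
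$$\Phi(\bar s+2\varepsilon)\ge F(\bar s)-C\varepsilon\ge F(s_*+\varepsilon)-C\varepsilon\ge\Phi(s_*)-C\varepsilon.$$
By (5),

$$
\|\bar s-s_*\|\le C\sqrt\varepsilon\le r/2. \tag{10}
$$

This holds for every maximizer. By (8), the points with $s_*(X_i)\ge1/2$ do not lie on one hyperplane. Strict concavity of the logarithm at these points shows that $\bar s$ is unique.

**Step 2: no constraint is nearly active.** We prove that

$$
\Pr\big(\mathcal E\text{ holds and }0<\bar s(X_i)<\tau\text{ for some }i\big)\to0. \tag{11}
$$

Fix $p$, $\tilde\mu$, an index $i$, and all $X_j$ with $j\ne i$. Let $\Gamma$ be the set of $x\in K$ such that, when $X_i=x$, the event $\mathcal E$ holds and $0<\bar s(x)<\tau$. By (10), $\Gamma\subset\{s_*\le r\}$.

Take $x,x'\in\Gamma$ on the same ray from $\mu_T$. Let $(s,v)$ and $(s',v')$ be the corresponding maximizers and multipliers, and put $h=s-s'$. Both $v_i$ and $v_i'$ equal $p_i/\tau$. Subtracting the two instances of (9) gives

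$$
\sum_{j\ne i}(v_j'-v_j)h(X_j)=\frac{p_i}\tau\big(h(x)-h(x')\big)\le\frac C{a_N}\|h\|\,|x-x'|. \tag{12}
$$

Every term on the left is nonnegative, because by (9) a larger function value has a multiplier that is no larger. When $s_*(X_j)\ge1/2$, the term equals
$$\frac{p_jh(X_j)^2}{s(X_j)s'(X_j)}\ge cp_jh(X_j)^2.$$

Let $c_1=P(s_*\ge1/2)>0$. If $h\ne0$ and $c_2\le1/2$, the slab $\{|h|<c_2\|h\|\}$ either misses $K$ or has width at most $Cc_2$. For a small constant $c_2$, its $P$-mass is thus at most $c_1/2$. By (8), the indices with $s_*(X_j)\ge1/2$ and $|h(X_j)|\ge c_2\|h\|$ have total base weight at least $c_1/4$. The index $i$ is not among them.

The left side of (12) is therefore at least $c\|h\|^2$, and so
$$\|h\|\le C|x-x'|/a_N.$$

Since $s(\mu_T)\ge3/4$ and $s(x)<1/4$, the slope of $s$ along the ray has magnitude at least $1/(2\operatorname{diam}K)$. Hence
$$\tau>|s(x)-s'(x')|\ge|s(x)-s(x')|-\|h\|\ge c|x-x'|.$$

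So $\Gamma$ meets each ray in a set of diameter at most $C\tau$, and the rays that it meets have measure at most $\omega(r)$. Polar coordinates give $P(\Gamma)\le C\tau\omega(r)$. At most $N$ indices have $p_i>0$, so a union bound and (7) prove (11).

**Step 3: comparison with EL.** Work on $\mathcal E$, outside the event in (11). Put $D=\{i:\bar s(X_i)=0\}$. Since $\bar s\ne0$, general position gives $|D|\le d$.

The weights $w$ also satisfy the first relation in (9). Taking $h=\hat s-\bar s$ gives
$$\sum_i(w_i-v_i)\big(\hat s(X_i)-\bar s(X_i)\big)=0.$$
For $i\in D$, the summand is at most $w_i\hat s(X_i)=p_i$. For $i\notin D$, we have $\bar s(X_i)=p_i/v_i\ge\tau$, and the summand equals $-\bar s(X_i)(w_i-v_i)^2/w_i$. By the Cauchy–Schwarz inequality,

$$
\Big(\sum_{i\notin D}|w_i-v_i|\Big)^2\le\sum_{i\notin D}\frac{(w_i-v_i)^2}{w_i}\le\frac1\tau\sum_{i\in D}p_i\le\frac C{a_N}\to0. \tag{13}
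$$

**Step 4: the smooth part.** Fix $\eta\in(0,1/64)$. For $\tau\le t\le\eta$, the set $K\cap\{t\le\bar s<2t\}$ lies in $\{s_*\le2t+r/2\}$. By the slope bound of Step 2, it meets each ray in a set of length at most $Ct$. Thus (8) gives
$$\frac{p(t\le\bar s<2t)}t\le C\omega(2t+r/2)+\frac{C\log N}{Nt}.$$

Sum this over $t=2^k\tau\le\eta$. There are at most $C\log N$ terms with $2t\le r/2$, and the other terms have $2t+r/2\le4t$. Therefore

$$
\sum_{i:\,\tau\le\bar s(X_i)<\eta}v_i\le C\omega(r)\log N+C\int_0^{8\eta}\frac{\omega(t)}t\,dt+\frac C{a_N}. \tag{14}
$$

All indices with $\bar s(X_i)<\eta$, including those in $D$, have $s_*(X_i)<2\eta$. Moreover,

$$
\mathbb E\sum_i\frac{p_i\mathbf 1\{s_*(X_i)<2\eta\}}{s_*(X_i)}=\mathbb E\frac{\mathbf 1\{s_*(X)<2\eta\}}{s_*(X)}. \tag{15}
$$

For the remaining indices, (10) gives $|v_i-p_i/s_*(X_i)|\le p_ir/\eta^2$.

Let $N\to\infty$ and then $\eta\to0$. The right sides of (14) and (15) vanish by (6) and (7). Together with (13), this proves the first limit in the theorem. It also shows that $\sum_{i\in D}p_i/s_*(X_i)\to0$ in probability.

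The vector $p$ is independent of the data, and $\mathbb E\sum_ip_i^2\le2/N$. Truncation and Chebyshev's inequality then give, for every integrable $\psi$,

$$
\sum_ip_i\psi(X_i,Y_i)\to\mathbb E\psi(X,Y)\quad\text{in probability}. \tag{16}
$$

By (4), it follows that $\sum_{i\notin D}w_i\to1-m$ and $\sum_{i\notin D}w_iX_i\to\mu_T-mx_*$. The constraints in (2) give the other two limits.

Finally, (15) and $\max_ip_i\to0$ imply $\max_ip_i/s_*(X_i)\to0$ in probability. So $\sum_{i\notin D}w_i^2\le\max_{i\notin D}w_i\to0$. The bounds on the effective sample size follow because $|D|\le d$. $\square$

**Remark B.1.** In missing-data problems, $\tilde\mu$ is the pooled mean of the $n$ labeled points and $J$ independent unlabeled points. The proof covers this case, under the same rate condition on $\tilde\mu$. In Step 2, fix the unlabeled points instead of $\tilde\mu$. The factor $p_i/\tau$ in (12) becomes $p_i/\tau-1/(n+J)$, whose absolute value is still at most $C/a_N$.

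### B.3 Proof of Proposition 4.4

(i) If $m>0$, then $s_*$ vanishes at an endpoint of the interval $K$. This forces $\mathbb E[1/s_*(X)]=\infty$, contradicting (4).

(ii) Let $\chi(u)=\max_{x\in K}u^{\mathrm T}x$. This function is convex, Lipschitz and positively homogeneous. By (F4), for almost every unit vector $u$, the maximum is attained at $x_u=\nabla\chi(u)$ and there is $C_u$ such that
$$\chi(u+v)\le\chi(u)+v^{\mathrm T}x_u+C_u|v|^2\qquad\text{for all }v.$$

Put $h_u(x)=\chi(u)-u^{\mathrm T}x$. For $x\in K$, the last inequality gives $v^{\mathrm T}(x-x_u)\le h_u(x)+C_u|v|^2$. Optimizing over $v$ yields $|x-x_u|^2\le4C_uh_u(x)$. Hence $P(h_u\le t)=O(t^{(d+1)/2})$, and $\mathbb E[1/h_u(X)]<\infty$ because $d\ge2$.

The point $z_u=\mathbb E[X/h_u(X)]/\mathbb E[1/h_u(X)]$ is interior to $K$. By the converse in Proposition 4.2, for each $t\in[0,1)$,

$$
\mu_T=(1-t)z_u+tx_u\quad\text{has}\quad m=t\quad\text{and}\quad s_*=\frac{\mathbb E[1/h_u(X)]}{1-t}\,h_u. \tag{17}
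$$

Next, let $s_*,s_*'$ be the maximizers for two means $\mu_T,\mu_T'$ in a compact subset of the interior of $K$. Adding the two instances of (5) gives
$$c\|s_*-s_*'\|^2\le C\|s_*-s_*'\|\,|\mu_T-\mu_T'|.$$
So $\Lambda(\mu_T)=-\nabla s_*/|\nabla s_*|$ is locally Lipschitz on the open set where $\nabla s_*\ne0$. By Fatou's lemma, $m$ is upper semicontinuous and hence measurable.

By (17), $\{m>m_0\}\cap\Lambda^{-1}(u)$ contains a segment for almost every $u$. By (F4), $\{m>m_0\}$ is not null.

(iii) By symmetry, take $\mu_T$ on the positive first axis. For $t\in[0,1]$, tilt $P$ by $1/(1-tx_1)$. The mean of the tilted law lies on the first axis. It equals zero at $t=0$ and is continuous in $t$ by dominated convergence.

At $t=1$, the tilted density of $x_1$ is proportional to $(1+x_1)^{(d-1)/2}(1-x_1)^{(d-3)/2}$. Thus $(1+x_1)/2$ has law $\mathrm{Beta}(\frac{d+1}2,\frac{d-1}2)$, and $x_1$ has mean $1/d$.

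By the intermediate value theorem and Proposition 4.2, $m=0$ for $|\mu_T|\le1/d$. For larger $|\mu_T|$, (17) gives $|\mu_T|=(1-m)/d+m$, which is the stated formula.

(iv) The function $\beta\mapsto\mathbb E\exp(\beta^{\mathrm T}(X-\mu_T))$ is coercive. At its minimizer, the exponential tilt of $P$ has mean $\mu_T$. Its density ratio is bounded above and below on $K$. $\square$

### B.4 Proof of Corollaries 4.5 and 4.6

For Corollary 4.5, the constraints give
$$\sum_iw_iY_i=\beta_0+\beta^{\mathrm T}\tilde\mu+\sum_iw_i\zeta_i.$$
If $m=0$, the conditional variance of the last sum tends to zero by Theorem 4.3.

If $m>0$, then with probability tending to one some $w_j\ge m/(2d)$. The noise is nondegenerate, so there are $t,c>0$ with $\sup_y\Pr(|\zeta_1-y|\le t)\le1-c$. Condition on the weights and on all noise variables except $\zeta_j$. This shows that $|\sum_iw_i\zeta_i|>tm/(2d)$ with probability at least $c-o(1)$.

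For Corollary 4.6, put $\bar Y_b=\sum_iw_i^{(b)}Y_i$, so that $L_b(\theta)=\theta^2+(1-2\theta)\bar Y_b$. By Theorem 4.3 and (16), the indices outside $D$ contribute $q'+o_{\mathbb P}(1)$ to $\bar Y_b$. The set $D$ is independent of the labels, so it contains a label equal to one with probability at most $dq$.

Call a resample *bad* if it is infeasible or $|\bar Y_b-q'|>\eta_n$. If $\eta_n\to0$ slowly enough, each resample is bad with probability at most $dq+o(1)$. By Markov's inequality, with the stated probability fewer than $\min\{\alpha,1-\alpha\}B$ resamples are bad.

On that event, for every $\theta$, the order statistic $L_{(\lceil\alpha B\rceil)}(\theta)$ lies between the smallest and largest losses of the other resamples. All these losses are within $\eta_n$ of
$$\theta^2+(1-2\theta)q'=(\theta-q')^2+q'(1-q').\qquad\square$$

### B.5 Proof of Proposition 4.7

Set $w^{(b)}=0$ for infeasible resamples. By Theorem 4.3 and Markov's inequality, the fraction of feasible resamples tends to one in probability. The constraints are linear, so $\bar w$ satisfies them.

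For $b\ne b'$,
$$\langle w^{(b)},w^{(b')}\rangle\le\sum_iw_i^{(b)}\mathbf 1\{i\text{ is drawn in resample }b'\}.$$
The right side has expectation at most $S/n$. Hence $\mathbb E|B^{-1}\sum_bw^{(b)}|^2\le1/B+S/n$, which gives the bound on the effective sample size.

If $\mathbb E[Y\mid X]$ is affine, the conditional bias is $O(|\tilde\mu-\mu_T|)$ and the conditional variance is $O(\sum_i\bar w_i^2)$. Both vanish in probability.

If the density ratio is $1/s$ with $s$ affine, then $s_*=s$ and $m=0$ by Proposition 4.2. By Theorem 4.3 and (16), $\sum_iw_i^{(b)}Y_i$ converges in probability to $\mathbb E[Y/s(X)]$, the test mean of $Y$. It also converges in $L^1$ because $Y$ is bounded. The resamples are identically distributed, so their average converges too. $\square$

## C Proofs in High Dimension

### C.1 Proof of Proposition 4.8

Let $V\subset\mathbb R^n$ be the space of vectors $\big(v^{\mathrm T}(X_j-\tilde\mu)/\hat s(X_j)\big)_{j\le n}$ with $v\in\mathbb R^d$. Let $\Pi$ be the orthogonal projection onto $V$, so $\operatorname{tr}\Pi\le d$.

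Fix $i$ and put $y_j=s^{(i)}(X_j)/\hat s(X_j)-1$. Then $y\in V$, and $y_j>-1$ for $j\ne i$. The moment constraints with and without $i$ give, respectively,
$$\sum_jy_j=0,\qquad\sum_{j\ne i}\frac{y_j}{1+y_j}=0.$$

Put $a=-y_i$ and $U^2=\sum_{j\ne i}y_j^2$. Subtracting the two identities yields
$$a=\sum_{j\ne i}\frac{y_j^2}{1+y_j}\ge\frac{U^2}{1+U}\ge0.$$
This proves $s^{(i)}(X_i)\le\hat s(X_i)$.

If $i$ is pivotal, then $a\ge1$, so $U^2\le a^2+aU$. Hence $U\le\frac{1+\sqrt5}2a$, and in particular $U^2<3a^2$. Therefore
$$\Pi_{ii}\ge\frac{y_i^2}{|y|^2}=\frac{a^2}{a^2+U^2}>\frac14.$$
The diagonal entries of $\Pi$ are nonnegative and sum to at most $d$, so fewer than $4d$ indices are pivotal. $\square$

### C.2 Proof of Theorem 4.9

Constants may depend on $\kappa$ and on the bounds for $\delta$, except for $C_0$, which is universal. Put $\xi_i=u^{\mathrm T}X_i$, and let $\bar X$ be the sample mean. Let $\mathcal G$ be the event that the inequality in (F1) holds and that

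$$
|\bar X|\le n^{-\kappa/3},\quad\max_i|X_i|\le n^{1-\kappa/3},\quad\frac1n\sum_i\xi_i^2\le2,\quad\max_i|\xi_i|\le C_0\log n.
$$

We have $\mathbb E|\bar X|^2=d/n$ and $\mathbb E\max_i|X_i|^2\le nd$. Together with (F2), this gives $\Pr(\mathcal G)\to1$.

**Step 1: the multipliers are small.** Work on $\mathcal G$. Let $\mathcal J$ be the full index set, or the full index set with one element removed. The mean $\bar X_{\mathcal J}$ over $\mathcal J$ has norm at most $4n^{-\kappa/3}$.

By (F1), every half-space of mass at least $n^{-\kappa/2}$ contains at least two sample points. So the convex hull of $\{X_j:j\in\mathcal J\}$ contains every point of depth at least $n^{-\kappa/2}$. It contains the point $z$ from the definition of extendability. It also contains the ball of radius $1/4$ around the origin, where the depth exceeds $1/10$ by (F2). Since

$$
\tilde\mu=\frac\delta\rho z+\Big(1-\frac\delta\rho\Big)y\qquad\text{for some }y\text{ with }|y|\le\frac\delta{\rho-\delta}\to0, \tag{18}
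$$

the EL problem on $\mathcal J$ is feasible.

Let $s(x)=1+\lambda^{\mathrm T}(x-\tilde\mu)$ be its affine function, and put $s_j=s(X_j)$. The numbers $1/s_j$ average to one over $\mathcal J$, so
$$Q:=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\frac{(s_j-1)^2}{s_j}=\lambda^{\mathrm T}(\bar X_{\mathcal J}-\delta u).$$
Because $z$ is in the hull, $s(z)>0$. This gives $-\lambda^{\mathrm T}u\le(1+|\lambda|)/(\rho-\delta)$, and hence $Q\le C(1+|\lambda|)/\rho$.

By (F2), the slab $\{|s-1|<|\lambda|/8\}$ has mass at most $1/4$. By (F1), at least half of the points in $\mathcal J$ lie outside it. Since $s_j\le1+|s_j-1|$, we obtain $Q\ge c|\lambda|^2/(1+|\lambda|)$. Combining the two bounds on $Q$ gives

$$
|\lambda|\le C_1\rho^{-1/2},\qquad Q\le C/\rho, \tag{19}
$$

simultaneously for all choices of $\mathcal J$.

From now on, $s_i$ and $Q$ refer to the full sample. The Cauchy–Schwarz inequality gives
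$$\sum_i\Big|w_i-\frac1n\Big|=\frac1n\sum_i\frac{|s_i-1|}{s_i}\le\sqrt Q,$$
which proves (ii).

**Step 2: points with $s_i\ge1/2$ carry none of the shift.** At most $2nQ$ indices have $s_i<1/2$. Two more applications of the Cauchy–Schwarz inequality give
$$\Big|\sum_{s_i\ge1/2}\Big(w_i-\frac1n\Big)\xi_i\Big|\le2\sqrt Q,\qquad\Big|\frac1n\sum_{s_i\ge1/2}\xi_i\Big|\le|\bar X|+2\sqrt Q.$$
So $\sum_{s_i\ge1/2}w_i\xi_i=o(1)$.

**Step 3: neither do the other non-pivotal points.** Let $E_i$ be the event that the problem without $i$ is feasible and that its multiplier satisfies $|\lambda^{(i)}|\le C_1\rho^{-1/2}$. This event does not depend on $X_i$. By (19), it contains $\mathcal G$. Put $\sigma_i=s^{(i)}(X_i)$ and
$$T=\sum_i\mathbf 1_{E_i}\,\mathbf 1\{0<\sigma_i<1/2\}\min\Big\{1,\frac1{n\sigma_i}\Big\}.$$

Condition on the other points, with $E_i$ holding. If $\lambda^{(i)}=0$, then $\sigma_i=1$. Otherwise $\sigma_i$ is log-concave, with mean at least $3/4$ and standard deviation $|\lambda^{(i)}|$. By (F2), its density on $(0,1/2)$ is at most
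$$C|\lambda^{(i)}|^{-1}e^{-c/|\lambda^{(i)}|}\le Ce^{-c\sqrt\rho}\le(\log n)^{-4}.$$
Therefore $\mathbb ET\le(1+\log n)(\log n)^{-4}$. By Markov's inequality, $T\le(\log n)^{-2}$ with probability tending to one.

Let $D$ be the set of pivotal indices with $s_i<1/2$. By Proposition 4.8, $|D|<4d$, and every other index with $s_i<1/2$ satisfies $0<\sigma_i\le s_i$. These other indices thus have total weight at most $T$. Their contribution to $\sum_iw_i\xi_i$ is at most $TC_0\log n=o(1)$ in absolute value.

Since $\sum_iw_i\xi_i=\delta$, we conclude that $\sum_{i\in D}w_i\xi_i=\delta+o(1)$. Finally,
$$\frac\delta2\le\sum_{i\in D}w_i\xi_i\le\Big(\sum_iw_i^2\Big)^{1/2}\sqrt{4d}\,C_0\log n.$$
This proves (i).

**Step 4: better weights exist.** By (F2), depth is an infimum of log-concave functions, so it is log-concave. By (18), the depth of $\tilde\mu$ is at least
$$2t:=\tfrac1{10}\,n^{-\kappa\delta/(2\rho)}=n^{-o(1)}.$$
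On $\mathcal G$, every closed half-space containing $\tilde\mu$ therefore contains at least $tn$ sample points.

Consider the means $\sum_iw_i'X_i$ over probability vectors with $\max_iw_i'\le1/(tn)$. They form a compact convex set. This set meets every closed half-space containing $\tilde\mu$, as one sees by taking uniform weights on the sample points in that half-space. By separation, it contains $\tilde\mu$. The corresponding weights have $\mathrm{ESS}(w')\ge tn$, which proves (iii). $\square$

### C.3 Proof of Proposition 4.10

For Gaussian $P$, the depth of $\rho u$ is a standard normal tail probability. It equals $e^{-O(\rho^2)}=n^{-o(1)}$, so every $u$ is extendable.

Now let $P$ be any isotropic log-concave law, with $n\le d^A$. Then $d\to\infty$ and $\rho^2=o(\log d)$. Let $G\sim\mathcal N(0,I_d/d)$, so that $u=G/|G|$ is uniform on the sphere. We construct $z$ as the mean of a tilt of $P$ along $G$.

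Let $X,X'$ be independent draws from $P$. For real $t$, put
$$k(x)=e^{-t^2|x|^2/(2d)},\quad k_0=e^{-t^2/2},\quad y=\frac{t^2X^{\mathrm T}X'}d,\quad M=\mathbb E[XX^{\mathrm T}k(X)].$$

By (F3), $\|k(X)-k_0\|_{L^2}\le Ct^2d^{-1/6}$. By (F2), unit marginals have bounded fourth moments. The Cauchy–Schwarz inequality then bounds each of
$$|\mathbb Ek(X)-k_0|,\qquad|\mathbb E[Xk(X)]|,\qquad\|M-k_0I_d\|_{\mathrm{op}}$$
by $Ct^2d^{-1/6}$. We also have $\mathbb E|X^{\mathrm T}X'|\le d^{1/2}$ and $\mathbb E|X^{\mathrm T}X'|^3\le Cd^{3/2}$.

Integrating over $G$ gives
$$\mathbb E_G\,e^{\mathrm itG^{\mathrm T}(X-X')}=k(X)k(X')e^y,\qquad\mathbb E_G\big[G^{\mathrm T}X\,e^{\mathrm itG^{\mathrm T}X}\big]=\mathrm it\frac{|X|^2}dk(X).$$
Note that $k(X)k(X')e^{|y|}\le1$. So, in the first expression, replacing $e^y$ by $1$ costs at most $|y|$, and replacing it by $1+y$ costs at most $y^2/2$. Expanding the squares gives

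$$
\mathbb E_G\big|\mathbb E_Xe^{\mathrm itG^{\mathrm T}X}-k_0\big|^2\le(\mathbb Ek(X)-k_0)^2+t^2d^{-1/2},
$$

$$
\mathbb E_G\big|\mathbb E_X[Xe^{\mathrm itG^{\mathrm T}X}]-\mathrm itk_0G\big|^2\le|\mathbb E[Xk(X)]|^2+\frac{t^2}d\|M-k_0I_d\|_F^2+Ct^4d^{-1/2}.
$$

Both right sides are at most $C(1+t^6)d^{-1/3}$.

Let $g(x)=\exp(-(G^{\mathrm T}x-2\rho)^2/2)$. This function is the average of $e^{\mathrm it(G^{\mathrm T}x-2\rho)}$ over $t\sim\mathcal N(0,1)$. The averages of $e^{-2\mathrm i\rho t}k_0$ and $\mathrm it\,e^{-2\mathrm i\rho t}k_0$ are $a$ and $\rho a$, respectively, where
$$a=2^{-1/2}e^{-\rho^2}=d^{-o(1)}.$$
Averaging the square roots of the two bounds over $t$ therefore gives
$$\mathbb E_G\big|\mathbb E_Xg(X)-a\big|+\mathbb E_G\big|\mathbb E_X[Xg(X)]-\rho aG\big|\le Cd^{-1/6}.$$

With probability tending to one over $G$, both errors and $\big||G|-1\big|$ are at most $d^{-1/7}$. On that event,
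$$z:=\frac{\mathbb E_X[Xg(X)]}{\mathbb E_Xg(X)}\qquad\text{satisfies}\qquad|z-\rho u|=o(1).$$

The tilt of $P$ by $g$ is log-concave with mean $z$, and $g\le1$. By (F2), every closed half-space $H$ containing $z$ satisfies
$$P(H)\ge\mathbb E_X[g(X)\mathbf 1_H(X)]\ge e^{-1}\,\mathbb E_Xg(X)=d^{-o(1)}\ge n^{-\kappa/2}.$$
So $u$ is extendable. All the estimates are uniform in $P$. $\square$
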